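# Network Interception Games with Two Inspectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two zero-sum games on a directed graph with a source $s$ and a sink $t$. A defender places inspectors on distinct arcs, and each of them detects an attacker independently, with a probability that depends on the arc. In the game of Washburn and Wood the attacker chooses an $st$-path. In the Network Interception Game of Baïou and Barahona he chooses an $st$-cut. With one inspector these games reduce to a minimum cut problem and a shortest path problem.

We prove that in general directed graphs both games are NP-hard with two inspectors, and with any fixed larger number. This holds although the defender has only polynomially many pure strategies. Unless P = NP, the value of the first game has no fully polynomial approximation scheme. The value of the second has no polynomial approximation scheme, even if the detection probabilities come from a fixed set of six numbers.

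## 1. Introduction

Let $G=(V,A)$ be a directed graph with a source $s$ and a sink $t$. We consider games in which a defender places $k$ inspectors on distinct arcs while an attacker chooses a set of arcs. If the attacker uses an inspected arc $a$, he is detected there with probability $p_a$, independently of what happens on other arcs. In the game of Washburn and Wood [13] the attacker chooses an $st$-path, and we call this the Path Game. In the Network Interception Game of Baïou and Barahona [2] he chooses an $st$-cut. For $k=1$ the defender should randomize over a minimum cut in the first game, and over a shortest path in the second.

An inspector can fail, so a second inspector on the same attack is useful. This is the motivation of the cooperative game in [2], and several inspectors are also discussed in [13]. The solution for one inspector can be scaled up as long as no arc has to be inspected with probability larger than one. Beyond that case, we know of no earlier determination of the complexity of either game for a fixed $k\ge2$.

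Here we show that tractability ends at one inspector. For every fixed $k\ge 2$, and for both games, deciding whether the value is at most a given number is NP-complete. For the Path Game it is NP-hard to approximate the value within an inverse polynomial error. For the Network Interception Game it is NP-hard to approximate it within a constant error. Our graphs have directed cycles and unequal detection probabilities, and we allow parallel arcs.

Earlier hardness results concern best responses or other models. Jain et al. [8] proved that best responses are NP-hard in a checkpoint game with several targets. Lin et al. [9] did the same for a model with imperfect sensors, and also proved hardness of its Stackelberg version. Equilibria are NP-hard when the defender has to follow a path as well [3]. For other inspection games see [1], and for games that can be solved through marginal probabilities see [4] and [10].

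A hard best response does not make a game hard, because the defender need not play the strategy that is hard to answer. The same difficulty arises for maximum robust flows. There Disser and Matuschke [6] found a flaw in a published hardness proof for two failing arcs, and proved hardness when the number of failures is part of the input.

In our reductions a hard problem is encoded in a list of pairs of arcs. The defender is free to choose any pair, so we must make the other pairs no better for her. To do this we add a second family of attacks, in which many of those pairs waste an inspector by covering the same attack twice. Four additional arcs force the attacker to use both families.

Section 2 defines the games and the hard problem that we start from. Section 3 treats the four additional arcs. Section 4 deals with the Path Game, and Section 5 with the Network Interception Game. Section 6 contains some further remarks.

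## 2. Preliminaries

For $U\subseteq V$ let $\delta^+(U)$ be the set of arcs leaving $U$. It is an $st$-cut if $s\in U$ and $t\notin U$. Paths do not repeat nodes. We write $m=|A|$.

### 2.1. The games

Let $\mathcal F$ be the family of $st$-paths or the family of $st$-cuts, viewed as sets of arcs. Each arc has a rational probability $p_a\in(0,1]$. If the defender chooses a set $S$ of $k$ arcs and the attacker chooses $F\in\mathcal F$, the probability of detection is
$$1-\prod_{a\in S\cap F}(1-p_a).$$
The defender maximizes it and the attacker minimizes it. We denote by $\mathrm{val}_k$ the value of the game in mixed strategies.

For fixed $k$ the attacker's linear program has polynomially many constraints, apart from nonnegativity. A basic optimal solution therefore has polynomial size, and deciding whether $\mathrm{val}_k$ is at most a given number is in NP.

We recall the easy case. For $k=1$ there is an optimal strategy $x$ whose support meets every member of $\mathcal F$, with $p_ax_a=\mathrm{val}_1$ on this support [13], [2]. If $kx_a\le1$ for all $a$, some random $k$-set has marginals $kx$, and it guarantees $k\,\mathrm{val}_1$. By the union bound this is optimal.

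### 2.2. Packings and weights

Let $k=2$. A *packing* assigns a nonnegative amount to each member of a family of sets. Its *value* is the total amount. Let $f_a$ be the amount on the sets that contain $a$, and $f_{ab}$ the amount on those that contain both $a$ and $b$. The *load* of $a$ is $p_af_a$, and the *overlap* of $a$ and $b$ is $p_ap_bf_{ab}$. We say that the pair $\{a,b\}$ *catches*
$$p_af_a+p_bf_b-p_ap_bf_{ab}. \tag{1}$$
If $\mathcal F$ has a packing of value $\Phi$ in which every pair catches at most $\lambda$, then $\mathrm{val}_2\le\lambda/\Phi$.

For lower bounds we put weights $\mu_{ab}\ge0$ on pairs of arcs, with total $W$. The *price* of an arc is $C_a=p_a\sum_b\mu_{ab}$. The *cost* of a set $F$ of arcs is
$$\sum_{a\in F}C_a-\sum_{\{a,b\}\subseteq F}\mu_{ab}\,p_ap_b .$$
This is $W$ times the probability that the strategy $\mu/W$ detects $F$. Hence the cost is monotone in $F$ and lies between $0$ and $W$. If every member of $\mathcal F$ costs at least $B$, then $\mathrm{val}_2\ge B/W$.

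Suppose that some numbers $f_a$, $f_{ab}$ make (1) equal to $\lambda$ for every pair of positive weight. Then, whether or not they come from a packing,
$$\lambda W=\sum_aC_af_a-\sum_{\{a,b\}}\mu_{ab}\,p_ap_bf_{ab}. \tag{2}$$

### 2.3. A problem on triples

A *triple system* is a list of three-element subsets of $N=\{1,\dots,n\}$, with repetitions allowed. It is *$D$-regular* if every element lies in $D$ triples. It is *colorable* if $N$ can be colored with three colors so that each triple receives all three.

Given $Z\subseteq Y\subseteq N$, a triple is *satisfied* if it is disjoint from $Y$, or if it is contained in $Y$ and has exactly one element in $Z$. The system is *$K$-far* if, for all $Z\subseteq Y\subseteq N$, at least $|Y|/K$ triples are not satisfied.

We use two known facts. First, for graphs of bounded degree with $\nu$ vertices, it is NP-hard to distinguish the 3-colorable ones from those in which every 3-coloring leaves $\Omega(\nu)$ monochromatic edges [11], [7]. Second, for every $\nu$ one can construct in polynomial time a graph of bounded degree on $\nu$ vertices in which each vertex set $S$ is left by $\Omega(\min\{|S|,\nu-|S|\})$ edges, see [5]. The lemma below combines them in a standard way.

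**Lemma 1.** *There are constants $D$ and $K$ such that it is NP-hard to distinguish colorable $D$-regular triple systems from $K$-far $D$-regular triple systems.*

*Proof.* Let $G_0$ be an instance of the coloring problem above. Take an expander on its vertices, subdivide each edge of the expander once, and add it to $G_0$. The resulting graph $G_1$ has bounded degree, and it is 3-colorable if $G_0$ is.

The elements are the pairs $(z,\gamma)$, where $z$ is a vertex or an edge of $G_1$ and $\gamma\in\mathbb Z_3$. For each $z$ take the triple $\tau_z=\{(z,0),(z,1),(z,2)\}$. For each edge $uv$ and each $\gamma$ take the triple $\{(u,\gamma),(v,\gamma),(uv,\gamma)\}$. Repeat the triples $\tau_z$ as needed to make the system $D$-regular, for a constant $D$. Notice that $n=\Theta(\nu)$.

Let $\chi$ be a proper 3-coloring of $G_1$. Give each edge the color missing at its ends, and give the element $(z,\gamma)$ the color $\gamma-\chi(z)$. Every triple receives three colors.

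Now assume that every 3-coloring of $G_0$ leaves $\Omega(\nu)$ monochromatic edges. Fix $Z\subseteq Y\subseteq N$, and let $\beta$ be the number of unsatisfied triples. Let $S$ be the set of vertices $v$ of $G_0$ for which $\tau_v$ is satisfied and contained in $Y$.

Call a vertex $v$ of $G_0$ *clean* if all triples that come from the paths of length at most two starting at $v$ in $G_1$ are satisfied. All but $O(\beta)$ vertices are clean. These triples form a connected system. So if $v$ is clean, they all lie inside $Y$ when $v\in S$, and all lie outside $Y$ otherwise. An expander edge that leaves $S$ thus has no clean end, and we get $\min\{|S|,\nu-|S|\}=O(\beta)$.

If $|S|\le\nu/2$, then $|Y|=O(|S|+\beta)=O(\beta)$. Otherwise give each $v\in S$ the color $\gamma$ with $(v,\gamma)\in Z$, and color the other vertices arbitrarily. An edge of $G_0$ with a clean end in $S$ is not monochromatic. So only $O(\beta)$ edges are monochromatic, which gives $\beta=\Omega(\nu)$. Again $|Y|=O(\beta)$. ∎

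In what follows $D$ and $K$ are these constants, and we assume $n\ge5$.

## 3. Two kinds of attack

Both constructions have *inner arcs*, four *gate arcs* $c_1,c_2,e_1,e_2$, and possibly some auxiliary arcs called *links*. There are two nonempty families $\mathcal T$ and $\mathcal X$ of sets of inner arcs. The first one encodes the triple system, and the second one supplies overlaps. The *basic sets* are
$$\{c_1,c_2\}\cup T\ \ (T\in\mathcal T),\qquad \{e_1,e_2\}\cup X\ \ (X\in\mathcal X),\qquad \{e_1,c_2\},\qquad\{c_1,e_2\}.$$
We assume the following.

**(A)** Every member of $\mathcal F$ contains a basic set, and every basic set can be extended to a member of $\mathcal F$ by adding only links.

Given positive numbers $M,q,F_T,F_X$, define
$$\omega=q^2F_X,\qquad \lambda=2M-\omega,\qquad F_0=\frac Mq-F_X,\qquad q'=\frac{M-\omega}{F_T+F_0},\qquad \Phi=F_T+F_X+2F_0 .$$
The arcs $e_1,e_2$ get probability $q$, the arcs $c_1,c_2$ get probability $q'$, and the links get probability $(M-\omega)/\Phi$. We assume $F_0\ge0$ and $q'\ge\frac65q$.

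**Lemma 2.** *Suppose that $\mathcal T$ and $\mathcal X$ have packings of values $F_T$ and $F_X$ whose sum has the following properties.*

*(i) Every inner arc has load at most $M$, and every pair of inner arcs catches at most $\lambda$.*

*(ii) Every inner arc of load larger than $M-\omega$ receives a load of at least $qF_X$ from the packing of $\mathcal X$.*

*Then $\mathrm{val}_2\le\lambda/\Phi$.*

*Proof.* Add the gate arcs to the sets of both packings, and put the amount $F_0$ on each of $\{e_1,c_2\}$ and $\{c_1,e_2\}$. By (A) this gives a packing of $\mathcal F$ of value $\Phi$. The arcs $e_1,e_2$ have load $M$. The arcs $c_1,c_2$ and the links have load at most $M-\omega$.

All loads are at most $M$, so a pair that contains an arc of load at most $M-\omega$ catches at most $\lambda$. The pair $\{e_1,e_2\}$ has overlap $q^2F_X=\omega$. By (ii), $e_1$ and $e_2$ have overlap at least $\omega$ with every inner arc of load larger than $M-\omega$. The remaining pairs are covered by (i). ∎

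**Lemma 3.** *Suppose that there are weights on pairs of inner arcs, with total $W_0$, such that the members of $\mathcal T$ cost at least $L_T\ge0$ and the members of $\mathcal X$ cost at least $L_X\ge0$. If*
$$\Delta=F_TL_T+F_XL_X-\lambda W_0>0,$$
*then*
$$\mathrm{val}_2\ge\frac\lambda\Phi+\frac{q^2\Delta}{23\,\Phi W_0}.$$

*Proof.* Put the weight $\alpha$ on $\{e_1,e_2\}$, and the weight $\beta$ on each of $\{e_1,c_1\}$ and $\{e_2,c_2\}$, where
$$\alpha=\frac{L_T+L_X}{q^2},\qquad \beta=\frac{q\alpha-L_T}{q'-q}\ge0 .$$
The price of $e_1$ and $e_2$ is $C_e=q(\alpha+\beta)$, and the price of $c_1$ and $c_2$ is $C_c=q'\beta$. We have $C_e-C_c=L_T$. Therefore the number $B=C_e+C_c$ satisfies
$$B=2C_c+L_T=2C_e-q^2\alpha+L_X .$$
So every basic set costs at least $B$. By (A) and monotonicity, the same is true for every member of $\mathcal F$.

Let $W=W_0+\alpha+2\beta$ be the total weight. Using the three expressions for $B$ we obtain
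$$\begin{aligned}
\Phi B&=2C_e(F_X+F_0)+2C_c(F_T+F_0)-\alpha\omega+F_TL_T+F_XL_X\\
&=2M(\alpha+\beta)+2(M-\omega)\beta-\alpha\omega+\lambda W_0+\Delta\\
&=\lambda W+\Delta .
\end{aligned}$$
Thus $\mathrm{val}_2\ge B/W=\lambda/\Phi+\Delta/(\Phi W)$. Finally $\alpha\le2W_0/q^2$ and $\beta\le5\alpha$, so $W\le23W_0/q^2$. ∎

The next lemma takes us from two inspectors to any fixed number.

**Lemma 4.** *Assume that $p_a\le1/2$ for all arcs, and let $k\ge2$. Add $k-2$ arcs of probability $1/2$ that belong to every attack: in series before $s$ for the Path Game, and in parallel from $s$ to $t$ for the Network Interception Game. Then the new game with $k$ inspectors has value $1-2^{2-k}(1-\mathrm{val}_2)$.*

*Proof.* If a new arc is not inspected, move an inspector to it from an old arc. Against any attack, this replaces a factor of at least $1/2$ in the probability of escape by the factor $1/2$. So we may assume that all new arcs are inspected, and two inspectors remain for the old game. ∎

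## 4. The Path Game

Take a $D$-regular triple system, and replace each triple by the three edges joining its elements. This gives a multigraph $J$ on $N$, regular of degree $d=2D$. Number its edges $1,\dots,dn/2$.

If the system is colorable, then $J$ has a proper 3-coloring. If it is $K$-far, then taking $Y=N$ shows that no set meets every triple exactly once. A stable set of $J$ meets every triple at most once, so by regularity it has fewer than $n/3$ elements. In this case every vertex cover of $J$ has at least $(2n+1)/3$ elements.

### 4.1. The network

Let $r=8d$ and $n'=n+dn/2$. Take nodes $s,t,o,o',w_0,\dots,w_{n'}$ and the gate arcs
$$c_1=(s,w_0),\qquad c_2=(w_{n'},t),\qquad e_1=(s,o),\qquad e_2=(o',t).$$
There are three kinds of inner arcs. Each $h$-arc and each $b$-arc has two new end nodes of its own.

- For each $i\in N$ there is an $l$-arc $l_i=(w_{i-1},w_i)$.
- For each $i\in N$ there are $r$ $h$-arcs, which *belong* to $i$. Links join them in series into a path from $w_{i-1}$ to $w_i$.
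- For each edge $j$ of $J$ there are two $b$-arcs, one *belonging* to each end of the edge. Each of them has a link from $w_{n+j-1}$ to its tail, and a link from its head to $w_{n+j}$.

An $h$-arc and a $b$-arc are *matched* if they belong to the same element of $N$. We add the following further links:

- from $o$ to the tail of every $b$-arc, and from the head of every $h$-arc to $o'$;
- a *return link* from the head of each $b$-arc to the tail of each $h$-arc not matched with it;
- the links $(o,w_{n'})$ and $(w_0,o')$.

The family $\mathcal X$ consists of the sets formed by an $h$-arc and a $b$-arc that are not matched. A member of $\mathcal T$ is given by a set $Y\subseteq N$ and a choice of one end of each edge of $J$. It contains the $h$-arcs of the elements in $Y$, the arcs $l_i$ for $i\notin Y$, and the chosen $b$-arcs.

Let us verify (A). Every $st$-path starts with $c_1$ or $e_1$, and ends with $c_2$ or $e_2$. A path through $c_1$ and $c_2$ cannot use a return link, because it would have to visit $w_n$ both before and after it. So its inner arcs form a member of $\mathcal T$. A path through $e_1$ and $e_2$ has to use a return link, so it contains a member of $\mathcal X$. The other paths contain $\{e_1,c_2\}$ or $\{c_1,e_2\}$. Conversely, each basic set is completed to a path by links.

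Set
$$X_h=30d(n-1),\qquad X_b=30r(n-1),\qquad F_X=rnX_h=dnX_b,$$
and take $F_T=6$, $M=1$, $q=1/(2F_X)$. Then $\omega=1/(4F_X)$, $F_0=F_X$ and $q'=(1-\omega)/(6+F_X)\ge\frac65q$. The probabilities of the inner arcs are
$$p_h=\frac1{X_h+4},\qquad p_l=\frac{1-\omega}2,\qquad p_b=\frac{1-\omega}{X_b+3-3p_h}.$$
All probabilities in the network are at most $1/2$. We need two estimates,
$$2p_h^2\ge\omega,\qquad 3p_hp_b\le\omega/2. \tag{3}$$
The first follows from $(X_h+4)^2\le30dn\cdot2X_h\le8F_X$. For the second, $n\ge5$ gives $X_h\ge24dn$, so $3p_hp_b<3/(X_hX_b)\le1/(8F_X)$.

### 4.2. Colorable systems

Put the amount $30$ on every member of $\mathcal X$. This packing has value $F_X$. It puts $X_h$ on each $h$-arc and $X_b$ on each $b$-arc.

To pack $\mathcal T$, choose a color uniformly at random, and let $Y$ be the set of elements of the other two colors. For each edge choose uniformly one of its ends in $Y$. Multiply this distribution by $6$. It puts $4$ on each $h$-arc, $2$ on each $l$-arc and $3$ on each $b$-arc. Any two $h$-arcs lie together in an amount of at least $2$. A $b$-arc is always accompanied by the $h$-arcs matched with it.

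In the sum of the two packings we have
$$f_h=X_h+4,\qquad f_l=2,\qquad f_b=X_b+3,\qquad f_{hb}=3\ \text{ for matched pairs}. \tag{4}$$
The loads of the three kinds of arcs are $1$, $1-\omega$ and $1-\omega+3p_hp_b$. Now we check that no pair catches more than $\lambda=2-\omega$.

- For a pair that contains an $l$-arc, the sum of the loads is at most $\lambda$. By (3) this also holds for two $b$-arcs.
- Two $h$-arcs have overlap at least $2p_h^2\ge\omega$.
- An $h$-arc and a $b$-arc have overlap at least $3p_hp_b$, whether they are matched or not.

Every $h$-arc and every $b$-arc receives a load of at least $1/2=qF_X$ from $\mathcal X$. Thus Lemma 2 gives $\mathrm{val}_2\le\lambda/\Phi$.

### 4.3. Far systems

Put the weight $1$ on every matched pair. On every pair formed by $l_i$ and an $h$-arc of $i$, put the weight
$$\sigma=\frac{p_h(d-p_b/2)}{p_l-p_h}\in(0,1).$$
The total weight is $W_0=O(n)$, and the prices are
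$$C_h=p_h(d+\sigma),\qquad C_l=rp_l\sigma,\qquad C_b=rp_b .$$
Let $\rho=rp_hp_b$. The choice of $\sigma$ gives $rC_h-C_l=\rho/2$.

Every member of $\mathcal X$ costs $L_X=C_h+C_b$. Consider a member of $\mathcal T$, and let $u$ be the number of edges whose chosen end is not in $Y$. Its cost is
$$L_0+\frac\rho2\,|Y|+\rho u,\qquad\text{where } L_0=nC_l+\frac{dn}2\,(C_b-\rho)\ge0 .$$
The set $Y$ together with the chosen ends of these $u$ edges is a vertex cover of $J$. Hence the cost is at least
$$L_T=L_0+\frac\rho2\cdot\frac{2n+1}3 .$$

Take the numbers (4), with $f_{hl}=0$ for the pairs of weight $\sigma$. They make (1) equal to $\lambda$ for every pair of positive weight. So (2) gives
$$\begin{aligned}
\lambda W_0&=rnC_h(X_h+4)+2nC_l+dnC_b(X_b+3)-3dn\rho\\
&=F_XL_X+6\Big(L_0+\frac\rho2\cdot\frac{2n}3\Big).
\end{aligned}$$
It follows that $\Delta=\rho$. We have $\rho=\Theta(n^{-2})$, $q=\Theta(n^{-2})$ and $\Phi=\Theta(n^2)$. Lemma 3 now gives
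$$\mathrm{val}_2\ge\lambda/\Phi+\Omega(n^{-9}).$$
Together with Lemmas 1 and 4, this proves our first result.

**Theorem 5.** *Let $k\ge2$ be fixed. For the Path Game on directed graphs with $k$ inspectors, deciding whether the value is at most a given rational number is NP-complete. Moreover, there is a constant $c$ such that approximating the value within an additive error of $m^{-c}$ is NP-hard. In particular, the value has no fully polynomial approximation scheme unless P = NP.*

## 5. The Network Interception Game

We start again from a $D$-regular triple system. This time the probabilities do not depend on the instance.

### 5.1. The network

Take nodes $s,t,g,g'$ and the gate arcs
$$e_1=(s,g),\qquad c_1=(g,t),\qquad c_2=(s,g'),\qquad e_2=(g',t).$$
There are no links. For each $i\in N$ take four nodes $u_i,u_i',w_i',w_i$, and the inner arcs of the three paths
$$g'\to u_i\to u_i'\to w_i'\to w_i\to g,\qquad g\to u_i\to u_i'\to g',\qquad g\to w_i'\to w_i\to g'. \tag{5}$$
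The arcs $h_i=(u_i,u_i')$ and $h_i'=(w_i',w_i)$ are each shared by two of these paths. We call them *heavy*, and we call the other inner arcs *light*. For each triple, and each ordered pair $(i,j)$ of distinct elements in it, add a light *coupling arc* $(w_j,u_i)$. There are $2Dn$ coupling arcs.

Let $\mathcal T$ consist of the sets of inner arcs of the $st$-cuts $\delta^+(U)$ with $g\in U$ and $g'\notin U$. Define $\mathcal X$ in the same way from the cuts with $g\notin U$ and $g'\in U$. The remaining cuts contain $\{e_1,c_2\}=\delta^+(\{s\})$ or $\{c_1,e_2\}=\delta^+(V\setminus\{t\})$. So (A) holds.

Take
$$F_X=100,\qquad F_T=5,\qquad M=0.495,\qquad q=10^{-3}.$$
Then $\omega=10^{-4}$, $F_0=395$ and $q'=0.4949/400\ge\frac65q$. The heavy arcs get probability $p=10^{-2}$, so $\omega=p^2$. A light arc $a$ gets probability $(M-\omega)/f_a$, where $f_a$ is given in the table below. The last column will be used in Sub-section 5.3.

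| Arcs | $f_a$ | Price |
|---|---|---|
| $h_i$, $h_i'$ | $49.5$ | $C$ |
| $(g',u_i)$, $(u_i',w_i')$, $(w_i,g)$, $(u_i',g')$, $(g,w_i')$ | $1$ | $C$ |
| $(g,u_i)$, $(w_i,g')$ | $3$ | $C-\kappa$ |
| coupling arcs | $1$ | $\gamma$ |

There are five different probabilities, all smaller than $1/2$.

### 5.2. Colorable systems

To pack $\mathcal X$ we use cuts in which, for each $i$, the set $U$ contains an initial segment of the first path in (5). Such a cut contains exactly one arc of that path.

- Distribute the amount $97$ over the cuts that contain $h_i$ or $h_i'$ for each $i$, according to independent fair coins.
- Put the amount $1$ on the cut that contains all arcs $(g',u_i)$. Do the same for the arcs $(u_i',w_i')$, and for the arcs $(w_i,g)$.

None of these cuts has $w_j\in U$ and $u_i\notin U$, so they contain no other inner arcs.

To pack $\mathcal T$ we put the amount $1$ on each of five cuts.

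- The cut with $U=\{s,g\}$. Its inner arcs are all $(g,u_i)$ and all $(g,w_i')$.
- The cut with $U=V\setminus\{g',t\}$. Its inner arcs are all $(u_i',g')$ and all $(w_i,g')$.
- One cut for each color. Here $U$ consists of $s$, $g$, all nodes $w_i'$, the nodes $u_i$ for $i$ of this color, and the nodes $w_i$ for the other $i$. The cut contains $h_i$ and $h_i'$ if $i$ has this color, and it contains $(g,u_i)$ and $(w_i,g')$ otherwise. It contains a coupling arc $(w_j,u_i)$ when neither $i$ nor $j$ has this color, which happens for exactly one of the three colors.

The sum of the two packings has the values $f_a$ in the table. So the heavy arcs have load $M$, and the light arcs have load $M-\omega$. The pair $\{h_i,h_i'\}$ has overlap $p^2=\omega$. Any other pair of heavy arcs has overlap at least $97p^2/4$. Each heavy arc receives the load $0.485\ge qF_X$ from $\mathcal X$. Thus Lemma 2 gives $\mathrm{val}_2\le\lambda/\Phi$.

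### 5.3. Far systems

Define
$$\theta=\frac{DK}{DK+1},\qquad \kappa=3\theta p^2,\qquad \gamma=\frac{2\theta p^2}D,$$
and let $C$ be the solution of
$$C=p\left(1+\frac{5.5\,C-3\kappa+D\gamma}{M-\omega}\right). \tag{6}$$
Explicitly, $C=p\,(M-\omega-7\theta p^2)/(M-\omega-5.5p)$. So $C>p>\kappa$.

Put the weight $1$ on each pair $\{h_i,h_i'\}$. Each light arc $a$ has one or two heavy *neighbors*, namely the heavy arcs that end at its tail or start at its head. Take the price of $a$ in the table, divide it by $p_a$, and distribute this weight equally over the pairs formed by $a$ and a neighbor. Then the light arcs have the prices in the table.

The light neighbors of $h_i$ are $(g',u_i)$, $(u_i',g')$, $(u_i',w_i')$, $(g,u_i)$ and $2D$ coupling arcs. Their pairs with $h_i$ have total weight
$$\frac{C+C+C/2+3(C-\kappa)+D\gamma}{M-\omega}.$$
So by (6) the price of $h_i$ is $C$. The same computation applies to $h_i'$.

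No cut contains two consecutive arcs. Therefore the cost of the inner arcs of a cut is the sum of their prices, minus $p^2$ for each $i$ such that both $h_i$ and $h_i'$ are in the cut.

A member of $\mathcal X$ contains an arc of the first path in (5) for every $i$. Since $2C-p^2\ge C$, it costs at least $L_X=nC$.

Now consider a member of $\mathcal T$, given by a set $U$. Let $x_i=1$ if $u_i\notin U$, and $z_i=1$ if $w_i\in U$; otherwise these numbers are $0$. Define
$$Y=\{i: x_i=z_i\},\qquad Z=\{i: x_i=z_i=0\}.$$
The cut contains an arc of the second path in (5), of price at least $C-\kappa x_i$. It contains an arc of the third path, of price at least $C-\kappa z_i$. It contains the coupling arc $(w_j,u_i)$ exactly when $x_iz_j=1$. It can contain both $h_i$ and $h_i'$ only if $i\in Z$. So its cost is at least
$$2nC-\kappa\sum_i(x_i+z_i)+\gamma\sum_{(w_j,u_i)}x_iz_j-p^2|Z|. \tag{7}$$

For a triple $\tau$, let $r_1,r_2,r_3$ be the sums of $x_i$, $z_i$ and $x_iz_i$ over $i\in\tau$, and put
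$$\varphi(\tau)=2(r_1-1)(r_2-1)+4-3r_3 .$$
The cut contains $r_1r_2-r_3$ coupling arcs of $\tau$. Since $|\tau\cap Z|=3-r_1-r_2+r_3$, we have
$$2(r_1r_2-r_3)-3(r_1+r_2-3)=\varphi(\tau)+|\tau\cap Z| .$$
Every element lies in $D$ triples, so (7) is equal to
$$n(2C-\kappa)+\frac{p^2}D\Big(\theta\sum_\tau\varphi(\tau)-(1-\theta)D|Z|\Big). \tag{8}$$

We claim that $\varphi(\tau)\ge0$, and that $\varphi(\tau)\ge1$ if $\tau$ is not satisfied. By symmetry assume $r_1\le r_2$, and recall that $r_3\le r_1$.

- If $r_1=0$, then $\varphi=6-2r_2$. This is zero only for $r_2=3$, and then $\tau$ is disjoint from $Y$.
- If $r_1=1$, then $\varphi\ge1$. If $r_1=3$, then $\varphi=3$.
- If $r_1=2$, then $\varphi=2r_2+2-3r_3\ge0$. This is zero only for $r_2=r_3=2$, and then $\tau\subseteq Y$ and $|\tau\cap Z|=1$.

The system is $K$-far, so $\sum_\tau\varphi(\tau)\ge|Y|/K\ge|Z|/K$. Also $\theta/K=(1-\theta)D$. Hence the last term of (8) is nonnegative, and we can take $L_T=n(2C-\kappa)$.

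Take the numbers $f_a$ in the table, with $f_{ab}=1$ for the pairs $\{h_i,h_i'\}$ and $f_{ab}=0$ for the other pairs of positive weight. They make (1) equal to $\lambda$ for all pairs of positive weight. So (2) gives
$$\lambda W_0=n\,(110\,C-6\kappa+2D\gamma-p^2).$$
On the other hand $F_TL_T+F_XL_X=n(110\,C-5\kappa)$. Therefore
$$\Delta=n(\kappa-2D\gamma+p^2)=n(1-\theta)p^2 .$$
Both $\Delta$ and $W_0$ are positive constant multiples of $n$, while $q$ and $\Phi$ are constants. By Lemma 3, $\mathrm{val}_2$ exceeds $\lambda/\Phi$ by at least a positive constant. With Lemmas 1 and 4 we obtain our second result.

**Theorem 6.** *Let $k\ge2$ be fixed. For the Network Interception Game on directed graphs with $k$ inspectors, deciding whether the value is at most a given rational number is NP-complete. Moreover, there is a constant $\varepsilon_k>0$ such that approximating the value within an additive error of $\varepsilon_k$ is NP-hard. Both statements hold when the detection probabilities belong to a fixed set of six numbers.*

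## 6. Extensions

For $k=2$ both theorems remain true if the two inspectors may share an arc and detect independently there. Lemma 3 is not affected. Two inspectors on the arc $a$ catch $2-p_a$ times its load. In our packings, every arc of load larger than $\lambda/2$ has load $M$ and satisfies $p_aM\ge\omega$. So they catch at most $\lambda$.

A constant factor approximation is possible in both games, by a standard argument. Maximize $z$ subject to $\sum_{a\in F}p_ax_a\ge z$ for all $F\in\mathcal F$, $\sum_ax_a=k$ and $0\le x\le1$. The separation problem is a shortest path or a minimum cut problem, and $\mathrm{val}_k\le\min\{1,z\}$. Srinivasan's rounding [12] gives a random $k$-set that misses any given set $R$ with probability at most $\prod_{a\in R}(1-x_a)$. Let $R$ be the random set of arcs of $F$ on which an inspector would succeed. Averaging over $R$ shows that $F$ is detected with probability at least $1-e^{-z}\ge(1-1/e)\,\mathrm{val}_k$.

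Our reductions do not settle the two games on acyclic or undirected graphs. We also do not know whether the Path Game with two inspectors has a polynomial approximation scheme.
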